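# A short convergence proof for regularization methods in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a simpler proof of the convergence theorem of Malick, Povh, Rendl and Wiegele for regularization methods in semidefinite programming (SDP). As in their theorem, the inner errors are summable and the dual vectors are bounded. The conclusion is that the residuals vanish and that accumulation points are optimal. The proof sums one inequality, written at an arbitrary dual feasible point, and uses neither strong duality nor the existence of a solution. The two Slater conditions can therefore be replaced by dual feasibility, and the regularization parameter may vary if it stays bounded away from zero. With the same parameters and both Slater conditions, we also show that it suffices for the inner errors to tend to zero.

**Key words:** semidefinite programming, augmented Lagrangian method, inexact iterations, descent inequality

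## 1 Introduction

### 1.1 Motivations

Let $\mathcal S_n$ be the space of real symmetric matrices of order $n$, with inner product $\langle X,Y\rangle=\operatorname{trace}(XY)$. All norms are Euclidean. Given $C\in\mathcal S_n$, $b\in\mathbb R^m$ and a linear map $\mathcal A\colon\mathcal S_n\to\mathbb R^m$ with adjoint $\mathcal A^*$, we consider the primal and dual problems

$$
\left\{\begin{array}{ll}\min & \langle C,X\rangle\\ & \mathcal AX=b,\ X\succeq0,\end{array}\right.
\qquad\qquad
\left\{\begin{array}{ll}\max & b^\top y\\ & Z+\mathcal A^*y=C,\ Z\succeq0.\end{array}\right.
\tag{1}
$$

The primal (respectively dual) Slater condition asks for a feasible point with $X\succ0$ (respectively $Z\succ0$). Two positive semidefinite matrices have a nonnegative inner product, so feasible points satisfy

$$
\langle C,X\rangle-b^\top y=\langle Z,X\rangle\ge0. \tag{2}
$$

In particular, a feasible triple $(X,y,Z)$ with $\langle Z,X\rangle=0$ solves both problems. We need no other fact about duality.

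Malick, Povh, Rendl and Wiegele [MPRW09] proposed regularization methods for instances of (1) with many constraints. The class includes the boundary point method [PRW06], and a Newton-CG version was developed in [ZST10]. The convergence result, [MPRW09, Theorem 4.5], assumes both Slater conditions, a constant regularization parameter, summable inner errors and bounded dual vectors. It states that the iterates are asymptotically feasible and that their accumulation points solve (1).

The shortest earlier proof we know is the original one. It obtains a solution from the strong duality theorem and then follows the squared distance from the iterates to that solution. Other analyses, such as [ZST10] and [LDZ24], rely on Rockafellar's identification of the augmented Lagrangian method with an inexact proximal algorithm [Roc76].

Another classical idea, which we borrow, is that a proximal step decreases the objective by a multiple of the squared step length; see [Mar70], [Gül91] and [HS05]. For inexact augmented Lagrangian methods, it is used in [LLM16] and, without assuming that a solution exists, in [ACT25]. The latter is the argument closest to ours. Both papers measure the decrease through the exact solutions of the inner problems, which must then be compared with the computed iterates.

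Our contribution is to observe that, for (1), the decrease can be read directly on the computed iterates, although they are infeasible. Any dual feasible matrix $\hat Z$ gives a linear function $\langle\hat Z,\cdot\rangle$ that is nonnegative on the iterates and decreases up to the inner errors. This proves the whole theorem with no solution, distance estimate or exact proximal point.

The next subsection recalls the algorithm. Section 2 gives the proof and compares it with earlier ones. Section 3 is a complement, not needed for that proof, on what the Slater conditions add.

### 1.2 The regularization algorithm

For $B\in\mathcal S_n$, let $B_+$ and $B_-$ collect the terms with positive and negative eigenvalues in the spectral decomposition of $B$. Thus $B=B_++B_-$, with $B_+\succeq0$, $B_-\preceq0$ and $B_+B_-=0$. We state [MPRW09, Algorithm 4.3] with an arbitrary inner solver and without the outer stopping test.

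**Algorithm 1.1** (Outer iteration)**.** Start from any $Y_0\in\mathcal S_n$. For $p=1,2,\dots$, given $t_p>0$ and $\varepsilon_p\ge0$, find $y_p\in\mathbb R^m$ such that the matrices

$$
Y_p=t_p\,(Y_{p-1}/t_p+\mathcal A^*y_p-C)_+,\qquad Z_p=-(Y_{p-1}/t_p+\mathcal A^*y_p-C)_-
$$

satisfy $\|\mathcal AY_p-b\|\le\varepsilon_p$.

As in the original proof, $y_p$ is the vector at which the inner loop computes its last projection. Denote the dual residual by $R_p=Z_p+\mathcal A^*y_p-C$. The spectral decomposition gives, for $p\ge1$,

$$
Y_p\succeq0,\qquad Z_p\succeq0,\qquad\langle Z_p,Y_p\rangle=0,\qquad Y_p-Y_{p-1}=t_pR_p. \tag{3}
$$

## 2 Outer algorithm: convergence

### 2.1 Proof by descent

Theorem 4.5 of [MPRW09] is the special case of the next statement in which $t_p$ is constant and both Slater conditions hold.

**Theorem 2.1** (Convergence)**.** *Let $(Y_p,y_p,Z_p)_p$ be generated by Algorithm 1.1, and suppose that*

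- $\inf_p t_p>0$,
- $\sum_p\varepsilon_p<\infty$,
- $\sup_p\|y_p\|<\infty$.

*If the dual problem is feasible, then $R_p\to0$ and $\mathcal AY_p-b\to0$, and every accumulation point of $(Y_p,y_p,Z_p)_p$ is a primal-dual solution of* (1).

*Proof.* Write $C=\hat Z+\mathcal A^*\hat y$ with $\hat Z\succeq0$. For $p\ge2$, we have $\langle Z_p,Y_p\rangle=0\le\langle Z_p,Y_{p-1}\rangle$ and $\|\mathcal A(Y_p-Y_{p-1})\|\le\varepsilon_{p-1}+\varepsilon_p$. Hence, by (3) and Cauchy-Schwarz,

$$
\begin{aligned}
t_p\|R_p\|^2&=\big\langle Z_p-\hat Z+\mathcal A^*(y_p-\hat y),\;Y_p-Y_{p-1}\big\rangle\\
&\le\langle\hat Z,Y_{p-1}\rangle-\langle\hat Z,Y_p\rangle+\|y_p-\hat y\|\,(\varepsilon_{p-1}+\varepsilon_p).
\end{aligned}\tag{4}
$$

The last term is summable, the other two telescope, and $\langle\hat Z,Y_p\rangle\ge0$. So $\sum_p t_p\|R_p\|^2<\infty$, and $R_p\to0$. Moreover, $\|\mathcal AY_p-b\|\le\varepsilon_p\to0$. By these limits and (3), an accumulation point $(Y,y,Z)$ is feasible with $\langle Z,Y\rangle=0$, hence optimal by (2). □

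**Remark 2.2** (On the assumptions)**.** Under the three listed assumptions, dual feasibility is also necessary for $R_p\to0$. Indeed, if $R_p\to0$, then $(y_p,Z_p)_p$ is bounded and its accumulation points are dual feasible.

If $\hat Z$ can be chosen positive definite, then accumulation points of the full sequence exist: summing (4) bounds $\langle\hat Z,Y_p\rangle$, and therefore bounds $Y_p\succeq0$.

### 2.2 Connections with earlier proofs

**Distance to a solution.** Before its final summation, the proof in [MPRW09] has three steps:

1. It obtains an optimal triple $(\bar Y,\bar y,\bar Z)$ from strong duality, with attainment in both problems.
2. It expands $\|Y_p-\bar Y\|^2$ to isolate $\|R_p\|^2$ and a cross term.
3. It estimates the cross term, using two complementarity relations, two sign conditions and Cauchy-Schwarz.

The first step is the only one that is not elementary, since it rests on a separation argument. Our proof removes the first two steps. The third becomes (4), which uses one complementarity relation and one sign condition. The only auxiliary object is $(\hat y,\hat Z)$, which the hypothesis supplies.

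**Descent at exact inner solutions.** In [LLM16, Lemma 3.1 and Theorem 3.4], the quantity that telescopes is the optimal value of the inner problem, and a separate lemma estimates its variation. In [ACT25, Proposition 2.2], it is built from the dual function at the exact proximal points. That argument first identifies the method with a proximal algorithm through a minimax theorem, and then bounds the steps [ACT25, Proposition 1.3 and Lemma 2.1].

These papers treat nonlinear convex problems and prove further results, including rates. Their inner stopping rules are gap conditions, so using them here would also require a conversion from the test $\|\mathcal AY_p-b\|\le\varepsilon_p$. Inequality (4) uses that test directly.

The following example confirms that the existence of a solution is not concealed in our hypotheses.

**Remark 2.3** (An example with no primal solution)**.** Take $n=2$, $C=\operatorname{Diag}(1,0)$, $\mathcal AX=2X_{12}$ and $b=2$. The primal infimum is $0$ and is not attained, while $(y,Z)=(0,C)$ is dual feasible.

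Set $s_0=1$. By the intermediate value theorem, we can successively choose $s_p>s_{p-1}$ with

$$
s_p^2(s_p-s_{p-1})=1+1/s_p-1/s_{p-1}.
$$

Call this common value $\lambda_p$; it lies in $(0,1)$. Define

$$
Y_p=\begin{pmatrix}1/s_p&1\\1&s_p\end{pmatrix},\qquad
y_p=\frac{\lambda_p}{s_p},\qquad
Z_p=\lambda_p\begin{pmatrix}1&-1/s_p\\-1/s_p&1/s_p^2\end{pmatrix},
$$

where the first formula also gives $Y_0$. Then $Y_p,Z_p\succeq0$, $Y_pZ_p=0$, $\mathcal AY_p=b$ and $Y_p-Z_p=Y_{p-1}+\mathcal A^*y_p-C$. This is a run of Algorithm 1.1 with $t_p=1$, $\varepsilon_p=0$ and $0<y_p<1$. Theorem 2.1 applies to it, although there is no optimal $\bar Y$ from which to measure a distance. □

## 3 Outer algorithm: role of the Slater conditions

The Slater conditions were not used in Theorem 2.1. We now show that, when they hold, boundedness of $(y_p)_p$ need not be assumed and summability can be weakened to $\varepsilon_p\to0$. Tolerance to nonsummable errors is known for the proximal algorithm applied to coercive functions [Zas10]; see also [LMT26] for a Tikhonov-regularized version. Here it follows from (4) and a boundedness lemma.

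**Lemma 3.1** (Boundedness)**.** *Suppose that both Slater conditions hold, that $\inf_pt_p>0$ and that $\varepsilon_p\to0$. Then the sequence $(Y_p,\mathcal A^*y_p,Z_p)_p$ generated by Algorithm 1.1 is bounded.*

*Proof.* Let $\hat X\succ0$ and $(\hat y,\hat Z)$, with $\hat Z\succ0$, be feasible. Set $X_p=\hat X+\mathcal A^\dagger(\mathcal AY_p-b)$, where $\mathcal A^\dagger$ is the pseudo-inverse. Since $\mathcal AY_p-b$ lies in the range of $\mathcal A$ and tends to zero, we have $\mathcal AX_p=\mathcal AY_p$ and $X_p\to\hat X$. So there is $\rho>0$ such that, for all large $p$,

$$
\hat Z\succeq\rho I,\qquad X_p\succeq\rho I,\qquad\|X_p-X_{p-1}\|\le\rho\,t_p/2.
$$

Put $d_p=\|Y_p-X_p\|$ and $K=\sup_p\big(\langle\hat Z,X_p\rangle+\rho\|X_p\|\big)$. Using $\mathcal A(Y_p-X_p)=0$, the relations (3), and $\operatorname{trace}Q\ge\|Q\|$ for $Q\succeq0$, we get for large $p$

$$
\begin{aligned}
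\langle R_p,Y_p-X_p\rangle&=\langle\hat Z,X_p\rangle-\langle\hat Z,Y_p\rangle-\langle Z_p,X_p\rangle\\
&\le K-\rho\,d_p-\rho\|Z_p\|.
\end{aligned}\tag{5}
$$

If $d_p>d_{p-1}$ for such an index, then

$$
\begin{aligned}
t_p\langle R_p,Y_p-X_p\rangle&=d_p^2-\langle Y_{p-1}-X_p,\,Y_p-X_p\rangle\\
&\ge d_p\big(d_p-d_{p-1}-\|X_p-X_{p-1}\|\big)\ \ge\ -\rho\,t_pd_p/2,
\end{aligned}
$$

and (5) gives $d_p\le2K/\rho$. Thus $d_p\le\max\{d_{p-1},2K/\rho\}$ for all large $p$, so $Y_p$ is bounded. Then $R_p$ is bounded by (3), $Z_p$ is bounded by (5), and so is $\mathcal A^*y_p=R_p+C-Z_p$. □

**Theorem 3.2** (Vanishing inner errors)**.** *Suppose that both Slater conditions hold, that $\inf_pt_p>0$ and that $\varepsilon_p\to0$. Then the iterates of Algorithm 1.1 satisfy $R_p\to0$ and $\mathcal AY_p-b\to0$, and every accumulation point of $(Y_p,y_p,Z_p)_p$ is a primal-dual solution of* (1).

*Proof.* As in Theorem 2.1, it suffices to prove $R_p\to0$. Projecting $y_p$ orthogonally onto the range of $\mathcal A$ changes none of $\mathcal A^*y_p$, $Y_p$, $Z_p$ and $R_p$. Since $\mathcal A^*$ is injective on that range, Lemma 3.1 allows us to assume that $(Y_p,y_p,Z_p)_p$ is bounded.

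Fix a dual feasible $(\hat y,\hat Z)$ and set $v_p=\langle\hat Z,Y_p\rangle$. The derivation of (4) did not use summability, so

$$
t_p\|R_p\|^2\le v_{p-1}-v_p+o(1). \tag{6}
$$

Choose a subsequence along which $v_p\to\limsup_qv_q$ and $(Y_p,y_p,Z_p)$ converges, say to $(\bar Y,\bar y,\bar Z)$. Along it, $\limsup(v_{p-1}-v_p)\le0$, hence $R_p\to0$ by (6). The limit is therefore feasible and complementary, so $\bar Y$ is primal optimal.

Along another subsequence, $v_p\to\liminf_qv_q$ and $Y_p$ converges to a primal feasible matrix $Y'$. By (2), the functions $\langle\hat Z,\cdot\rangle$ and $\langle C,\cdot\rangle$ differ by a constant on the primal feasible set. Consequently,

$$
\limsup_p v_p=\langle\hat Z,\bar Y\rangle\le\langle\hat Z,Y'\rangle=\liminf_p v_p.
$$

Thus $(v_p)_p$ converges, and (6) gives $R_p\to0$ along the whole sequence. □

## 4 Conclusions and perspectives

The convergence theorem of [MPRW09] follows from the single inequality (4). The proof of Theorem 2.1 uses only (2), (3), the inner stopping test and the nonnegativity of inner products between a cone and its dual. It therefore carries over to linear programs over any closed convex cone in a Euclidean space, with $Z_p$ in the dual cone.

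Like the original theorem, our results assume control of the inner errors. They do not by themselves cover the variant with a single inner iteration [MPRW09, Algorithm 5.1], where no such control is imposed.
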